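# Sharp and time-uniform rates in the diffusion limit of Adaptive MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Adaptive Markov Chain Monte Carlo (AMCMC) the proposal is tuned while the chain runs. Basak and Biswas studied a Metropolis chain whose scale is raised after each acceptance and lowered after each rejection. With $n$ steps per unit time, the state and the scale converge jointly to a degenerate diffusion. We find the speed of this convergence in any fixed dimension. If the log-target has a bounded Hessian, the Wasserstein distance between the two path laws on $[0,T]$ is of exact order $n^{-1/4}$. Under a further tail condition, which admits Normal and logistic targets but not heavy tails, the same two-sided bound holds on $[t,t+T]$ with constants independent of $t$, and the diffusion is exponentially ergodic. If in addition the Hessian is Lipschitz, expectations of smooth functions converge at rate $n^{-1/2}$ uniformly in time. This order is attained whenever the starting point is not a critical point of the target.

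**Keywords and phrases:** Adaptive MCMC, diffusion approximation, rate of convergence, degenerate SDE, asymptotic coupling.

**AMS Subject classification:** 60J22, 60F17, 65C05, 65C30

## 1 Introduction

The random walk Metropolis algorithm samples a density $\psi$ by proposing a random displacement and then accepting or rejecting it. Its efficiency depends on the size of the displacement. AMCMC methods learn this size from the run itself (see [9, 12]), so the state and the tuning parameter have to be analysed together.

Basak and Biswas [2] proposed to do this through a diffusion limit. Their Theorem 1 identifies the limiting SDE of a one-dimensional chain tuned by its acceptances. In [3] they state the result as weak convergence, with $\psi'/\psi$ of linear growth, and also treat multivariate targets. In [4] they study tightness and the invariant distribution of the SDE for the standard Normal target. These limit theorems give no rate and control only bounded time intervals. They therefore do not transfer the long-run behaviour of the SDE to the algorithm.

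More is known without adaptation. The Langevin limit of the Metropolis chain goes back to Gelfand and Mitter [8], and pathwise and weak errors of Metropolized schemes are estimated in [6, 5]. Crisan, Dobson and Ottobre [7] obtain time-uniform errors from moment bounds and decay of the derivatives of the semigroup (see also [14]). Neither ingredient is readily available here. The tuning parameter is unbounded, its limiting equation has no noise, and its drift contains the non-smooth function $|\nabla\log\psi|$.

In this paper we prove that the pathwise rate is exactly $n^{-1/4}$ when $\log\psi$ has a bounded Hessian. Under a tail condition we show that this holds uniformly in time. With a Lipschitz Hessian as well, we obtain the time-uniform weak rate $n^{-1/2}$, which in general cannot be improved. We do not assume log-concavity and we do not truncate the tuning parameter.

Several tools are borrowed. The overall plan for the weak error is that of [7]. The drift function $\psi^{-1/2}$ comes from [13], and joint Lyapunov functions for state and parameter appear in [1]. We use asymptotic coupling as in [11], the proof of Harris' theorem in [10], and the linear equation for the inverse scale noted in [4].

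Section 2 defines the chain and its limit. Section 3 proves the main theorem from four lemmas. Section 4 compares the two processes at large times, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2 Definition of the Adaptive MCMC model and its diffusion limit

Let $\psi\propto e^{-V}$ be a probability density on $\mathbf R^d$. Fix $p>0$ and put
$$s=n^{-1/2},\qquad p_n=1-ps,\qquad G=|\nabla V|,\qquad \kappa=(2\pi)^{-1/2}.$$
The $n$th chain of [2], written in dimension $d$, runs as follows.

1. Start from $y_0=(x_0,\theta_0)\in\mathbf R^d\times(0,\infty)$.
2. In state $y=(x,\theta)$ draw $\epsilon\sim N(0,I_d)$. Set $\xi=1$ with probability $\min\{1,\psi(x+s\theta\epsilon)/\psi(x)\}$, and $\xi=0$ otherwise.
3. Move to $Y'=(X',\theta')=\big(x+s\theta\xi\epsilon,\ \theta e^{s(\xi-p_n)}\big)$ and return to Step 2.

Let $\Pi_n$ be the transition kernel, and let $Y_n(t)=(X_n(t),\theta_n(t))$ be the state after $\lfloor nt\rfloor$ moves. The limit $Y_t=(X_t,\theta_t)$ solves
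$$dX_t=-\tfrac12\theta_t^2\nabla V(X_t)\,dt+\theta_t\,dW_t,\qquad d\theta_t=\theta_t\big(p-\kappa\theta_tG(X_t)\big)dt.\tag{2.1}$$
We write $b=(b^x,b^\theta)$ for its drift and $P_t$ for its semigroup. The inverse scale $\eta=1/\theta$ satisfies
$$d\eta_t=(\kappa G(X_t)-p\eta_t)\,dt.\tag{2.2}$$
We build both processes on one space. Move $i$ uses $\epsilon=\sqrt n\,(W_{i/n}-W_{(i-1)/n})$, and independent uniform variables decide the acceptances. The resulting filtration is $(\mathcal F_t)$.

The assumptions are the following.

**(A1)** $V$ is $C^2$ and $\|\nabla^2V\|\le L$.

**(A2)** As $|x|\to\infty$, $\liminf G(x)>0$ and $\|\nabla^2V(x)\|/G(x)\to0$.

**(A3)** $\nabla^2V$ is Lipschitz.

**Remark 1** *All three hold for Normal densities, finite Normal mixtures with a common covariance, the logistic density, and logistic regression posteriors with a Normal prior. The Cauchy and $t$ densities satisfy (A1) but not (A2).*

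Under (A1), $V\le V(x)+L/2$ on half of the unit ball around $x$. Integrability of $e^{-V}$ then forces $V(x)\to\infty$. We normalise $\min V=0$, which gives $G^2\le2LV$. Both $\theta_n(t)$ and $\theta_t$ are at most $\theta_0e^{pt}$. Together with (2.2), this shows that the locally Lipschitz equation (2.1) has a unique global solution in $\mathbf R^d\times(0,\infty)$. Under (A2), following the gradient flow of $V$ down to a fixed ball gives $|x|\le C(1+V(x))$.

We measure the error in two ways:
$$\mathcal W_n(t,T)=\inf E\sup_{t\le u\le t+T}|Y_n(u)-Y_u|,\qquad \mathcal E_n(t)=\sup_f|Ef(Y_n(t))-Ef(Y_t)|.$$
The infimum is over all couplings of the two path laws. The supremum is over $f:\mathbf R^{d+1}\to\mathbf R$ whose gradient is bounded by 1 and 1-Lipschitz. We write $\|\cdot\|_q$ for the $L^q$ norm.

## 3 Main Theorem

**THEOREM 1** *Fix $y_0$, $T>0$ and $q\ge2$. There are positive constants $c,C,\lambda,n_0$, depending only on $V,p,y_0,T,q$, such that the following hold for $n\ge n_0$.*

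*(i) Under (A1),*
$$c\,n^{-1/4}\le\mathcal W_n(0,T)\le\Big\|\sup_{t\le T}|Y_n(t)-Y_t|\Big\|_q\le C\,n^{-1/4}.$$

*(ii) Under (A1) and (A2),*
$$c\,n^{-1/4}\le\mathcal W_n(t,T)\le C\,n^{-1/4}\qquad\text{for every }t\ge0.$$
*Moreover (2.1) has a unique invariant law $\mu$, and $\|P_t(y_0,\cdot)-\mu\|_{TV}\le Ce^{-\lambda t}$.*

*(iii) Under (A1)–(A3),*
$$\sup_{t\ge0}\mathcal E_n(t)\le C\,n^{-1/2}.$$
*If also $\nabla V(x_0)\ne0$, this supremum is at least $c\,n^{-1/2}$.*

**Proof.** The constants $c,C,\lambda$ may change from line to line. In the lemmas the processes start from an arbitrary $y=(x,\theta)$, and the constants do not depend on $y$. For an integer $m\ge 8$ define the weight
$$\Gamma(y)=e^{V(x)/m}+\theta+1/\theta .$$
The letter $k$ denotes absolute exponents, which in particular do not depend on $m$. Only finitely many moments of $\Gamma$ are used, all of absolute order. We fix $m$ so large that these orders are at most $m/8$.

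For one move put $\rho=1-\xi$ and $\Xi=Y'-y-s^2b(y)-(s\theta\epsilon,0)$. Thus $\Xi$ is the one-step increment of the defect
$$R(t)=Y_n(t)-y-\int_0^tb(Y_n(u))\,du-\Big(\int_0^t\theta_n(u)\,dW_u,\ 0\Big).$$

**Lemma 1** *Assume (A1), and let $B=(1+\theta)(1+G(x))$ and $q\ge2$. Then*
$$\Xi=-s\theta\rho\,(\epsilon,1)+O(s^2B^2),\qquad E[\rho\mid\epsilon]\le CsB^2(1+|\epsilon|^2),$$
$$|E\Xi|\le Cs^3B^3,\qquad E|\Xi|^q\le Cs^{q+1}B^{2q},\qquad \operatorname{Var}\theta'=\kappa s^3\theta^3G(x)+O(s^4B^k).$$

**Lemma 2** *Assume (A1), and let $N=1+\theta+V(x)$, $q\ge2$ and $\tau\le T$. Then*
$$\big\|\sup_{t\le T}G(X_n(t))\big\|_q\le CN,\qquad \big\|\sup_{t\le T}|R(t)|\big\|_q\le CN^ks^{1/2},$$
$$\big\|\sup_{t\le\tau}|Y_n(t)-Y_t|\big\|_q\le CN^ke^{C\theta^2\tau}s^{1/2}.$$

**Lemma 3** *Assume (A1) and (A2). For each $y$,*
$$\sup_{n\ge n_0}\sup_tE\sup_{[t,t+T]}\Gamma(Y_n)^{m/8}<\infty,\qquad \sup_t\big\|\sup_{[t,t+T]}\Gamma(Y)\big\|_{m/8}\le C\Gamma(y)^4.$$
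*There is a unique invariant law $\mu$. It satisfies $\mu(\Gamma^{m/8})<\infty$ and $\|P_t(y,\cdot)-\mu\|_{TV}\le C\Gamma(y)e^{-\lambda t}$.*

**Lemma 4** *Assume (A1) and (A2), and put $\Omega_t(y,y')=Ce^{-\lambda t}(\Gamma(y)+\Gamma(y'))^k$.*

*(a) Let $\Phi$ be 1-Lipschitz on $C([0,T],\mathbf R^{d+1})$, and let $w_t(y)=E_y\Phi(Y_{t+\cdot})$. Then*
$$|w_t(y)-w_t(y')|\le\Omega_t(y,y')|y-y'|.$$

*(b) Assume also (A3), and let $w_t=P_tf$ with $f$ as in the definition of $\mathcal E_n$. Then $w_t$ is $C^1$, and*
$$|\nabla w_t(y')-\nabla w_t(y)|\le\Omega_t(y,y')|y'-y|,$$
$$|w_t(y')-w_t(y)-\nabla w_t(y)\cdot(y'-y)|\le\Omega_t(y,y')|y'-y|^2.$$

Section 6 contains the proofs. Lemma 2 gives the upper bound in (i), and Lemma 3 gives the ergodicity in (ii). Four steps remain.

*Step 1: the lower bounds in (i) and (ii).* Let $\mathcal S$ be the set of continuous paths that satisfy the second equation of (2.1). Since $Y\in\mathcal S$,
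$$\mathcal W_n(t,T)\ge E\operatorname{dist}(Y_n,\mathcal S),$$
where the distance is the uniform one on $[t,t+T]$.

Start the chain from a point of a compact set $K$. Let $\tau\in[T/2,T]$ be a multiple of $1/n$, and let $\Psi$ be the $\theta$-component of $R(\tau)$. By Lemmas 1 and 2, $\|\Psi\|_4\le Cs^{1/2}$. Also, $\Psi$ is within $O(s)$ in $L^2$ of a martingale sum whose second moment is
$$\kappa s\,E\int_0^\tau\theta_n^3G(X_n)\,du+O(s^2).$$

By Lemma 2, $E\int_0^{T/2}\theta_n^3G(X_n)\,du$ converges uniformly on $K$ to $E_y\int_0^{T/2}\theta_u^3G(X_u)\,du$. This limit is lower semicontinuous in $y$ by Fatou's lemma. It is also positive. Otherwise $G(X_u)$ would vanish on $[0,T/2]$, so $X_u=x+\int_0^u\theta e^{pv}dW_v$ would have full support, and $G$ would vanish identically.

Hence $E\Psi^2\ge cs$ on $K$. The Paley–Zygmund inequality gives $P(|\Psi|\ge cs^{1/2})\ge c_1>0$. By Lemma 2 there is $A$ such that $\sup_{[0,\tau]}(\theta_n+G(X_n))\le A$ with probability at least $1-c_1/2$. On this event, a path of $\mathcal S$ at distance $z\le1$ from $Y_n$ forces $|\Psi|\le C_Az$. So $\operatorname{dist}(Y_n,\mathcal S)\ge cs^{1/2}$ with probability at least $c_1/2$, which proves the lower bound in (i).

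For (ii), apply this from time $\lceil nt\rceil/n$. By Lemma 3 the chain is then in a fixed compact set with probability at least $1/2$.

*Step 2: the upper bound in (ii).* Consider the separable Banach space of right-continuous paths on $[t,t+T]$ that have left limits and jump only at multiples of $1/n$. By Kantorovich duality it suffices to bound $E\Phi(Y_n)-E\Phi(Y)$ for 1-Lipschitz $\Phi$ on this space.

To neutralise the factor $e^{C\theta^2\tau}$ in Lemma 2, define
$$T_0=0,\qquad T_{j+1}=T_j+\frac1n\Big\lceil\frac n{1+\theta_n(T_j)^2}\Big\rceil\le T_j+1 .$$
Let $Y^{(j)}$ follow the chain up to $T_j$ and (2.1) afterwards. Put $e_j=\sup_{[T_j,T_{j+1}]}|Y_n-Y^{(j)}|$. Then
$$E[e_j^2\mid\mathcal F_{T_j}]\le Cs\,\Gamma(Y_n(T_j))^k.\tag{3.1}$$
If $\theta_n(T_j)^2\le n$, this follows from Lemma 2 with $\theta^2\tau\le2$. Otherwise the block is a single move. Lemma 3 then bounds the left side by $C\Gamma^k$, and $s\Gamma\ge1$.

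We have $Y^{(0)}=Y$, and $Y^{(j)}=Y_n$ on the window once $T_j>t+T$. For $T_j\le t+T$ we claim that
$$\big|E[\Phi(Y^{(j+1)})-\Phi(Y^{(j)})\mid\mathcal F_{T_{j+1}}]\big|\le Ce^{-\lambda(t-T_j)_+}\,\Gamma_j^k\,e_j,\tag{3.2}$$
where $\Gamma_j=\Gamma(Y_n(T_{j+1}))+\Gamma(Y^{(j)}_{T_{j+1}})$. If $T_{j+1}\le t$, this is Lemma 4(a). If $T_{j+1}>t$, first make the two paths agree before $T_{j+1}$, at a cost of at most $e_j$. With this common past frozen, $\Phi$ is a 1-Lipschitz functional of the remaining path, and Lemma 4(a) applies with $t=0$.

Now use $\Gamma_j^ke_j\le s^{1/2}\Gamma_j^{2k}+s^{-1/2}e_j^2$. Condition on $\mathcal F_{T_j}$ in the terms containing $e_j$ or $Y^{(j)}$, and apply (3.1) and Lemma 3. At most $C\Gamma(Y_n(i))^2$ of the times $T_j$ lie in $[i,i+1)$. Summing (3.2) therefore gives
$$|E\Phi(Y_n)-E\Phi(Y)|\le Cs^{1/2}\sum_{0\le i\le t+T}e^{-\lambda(t-i)_+}\,E\sup_{[i,i+2]}\Gamma(Y_n)^k\le Cs^{1/2}.$$

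*Step 3: the upper bound in (iii).* Let $w=P_tf$. We first show that
$$|\Pi_nw(y)-P_{1/n}w(y)|\le Cs^3e^{-\lambda t}\Gamma(y)^k.\tag{3.3}$$
In this step $\mathcal O(z)$ denotes a variable whose $L^{16}$ norm is at most $C\Gamma(y)^kz$.

Let $Y''=Y_{1/n}$ and $e=Y'-Y''$. By Lemma 3, on $[0,1/n]$ we have $\sup|Y_u-y|=\mathcal O(s)$ and $\sup|\theta_u-\theta|=\mathcal O(s^2)$. Hence $Y''=y+s^2b(y)+(s\theta\epsilon,0)+\mathcal O(s^3)$, that is, $e=\Xi+\mathcal O(s^3)$. Lemma 1 gives
$$|Ee|\le Cs^3\Gamma(y)^k,\qquad |e|\le s\theta\rho(1+|\epsilon|)+\mathcal O(s^2).$$
By Lemma 4, $|\nabla w(y)|\le Ce^{-\lambda t}\Gamma(y)^k$ and
$$|w(Y')-w(Y'')-\nabla w(y)\cdot e|\le Ce^{-\lambda t}\big(\Gamma(y)+\Gamma(Y')+\Gamma(Y'')\big)^k\big(|Y''-y|+|e|\big)|e|.$$

The Metropolis rule gives $\Pi_ne^V\le2e^V$, so $\|\Gamma(Y')\|_m\le C\Gamma(y)$. Also $|Y''-y|+|e|=\mathcal O(s)$. The $\mathcal O(s^2)$ part of the last factor $|e|$ thus contributes order $s^3$ by Hölder's inequality. For the part containing $\rho$, note that $Y'$ is deterministic on $\{\rho=1\}$. Conditioning on $W$ replaces $\rho$ by $E[\rho\mid\epsilon]=\mathcal O(s)$, and we again get order $s^3$. This proves (3.3).

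For $t$ a multiple of $1/n$,
$$Ef(Y_n(t))-Ef(Y_t)=\sum_{i<nt}E\big[(\Pi_n-P_{1/n})P_{t-(i+1)/n}f\,(Y_n(i/n))\big].$$
By (3.3) and Lemma 3 the sum is $O(ns^3)=O(s)$, uniformly in $t$. For other $t$ use $E|Y_t-Y_{\lfloor nt\rfloor/n}|\le Cs$.

*Step 4: the lower bound in (iii).* Take a smooth $f$, compactly supported in $\{G>0\}\times(0,\infty)$, that equals $(\theta-\theta_0)^2$ near $y_0$. Let $\mathcal A$ be the generator of (2.1). By (A3), $\mathcal Af$ has a bounded Lipschitz gradient.

Put $\Theta_n=n(\Pi_nf-f)-\mathcal Af$. By (3.3) and the Lipschitz property of $\mathcal Af$, we have $|\Theta_n|\le Cs\Gamma^k$. Near $y_0$,
$$\Pi_nf-f=2(\theta-\theta_0)E(\theta'-\theta)+E(\theta'-\theta)^2+O(s^4).$$
Lemma 1 then gives $\Theta_n\ge s(\kappa\theta^3G-C|\theta-\theta_0|)-Cs^2$. For large $n$ this is at least $cs$ on a fixed neighbourhood $\mathcal U$ of $y_0$.

If $t_0$ is small and $n$ is large, Lemma 2 shows that the chain stays in $\mathcal U$ up to time $t_0$ with probability as close to 1 as we wish. We bound the contribution of the complementary event by the Cauchy–Schwarz inequality. For $t=\lfloor nt_0\rfloor/n$ this yields
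$$cs\le\int_0^tE\Theta_n(Y_n(u))\,du=E[f(Y_n(t))-f(Y_t)]-\int_0^tE[\mathcal Af(Y_n(u))-\mathcal Af(Y_u)]\,du.$$
The right side is at most $C\sup_u\mathcal E_n(u)$. ∎

**Remark 2** *The exponent $1/4$ comes from the rejections. Of order $\sqrt n$ of them occur per unit time, their number fluctuates by $n^{1/4}$, and each lowers $\log\theta_n$ by about $n^{-1/2}$. The limit has no such noise. The lower bound concerns the pair $(X_n,\theta_n)$, and we do not assert it for $X_n$ alone.*

## 4 Comparison between the chain and the diffusion at large times

The conclusion of [2] asks whether the SDE has an invariant distribution and how long it takes to reach stationarity. Under (A1) and (A2), Theorem 1(ii) answers both questions for the SDE, with non-explicit constants. Uniformity in time carries the second answer over to the algorithm.

**Corollary 1** *Let $n\ge n_0$ and $t\ge0$. Under (A1) and (A2), every 1-Lipschitz $f$ satisfies*
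$$|Ef(Y_n(t))-\mu(f)|\le C(e^{-\lambda t}+n^{-1/4}).$$
*If (A3) also holds and $\nabla f$ is 1-Lipschitz, then $n^{-1/4}$ can be replaced by $n^{-1/2}$.*

**Proof.** Combine Theorem 1 with (6.8) below. ∎

Thus $O(n\log(1/\varepsilon))$ iterations give accuracy $\varepsilon$ relative to $\mu$, provided $\varepsilon$ is at least a constant multiple of the term in $n$.

Some term in $n$ is unavoidable. Modulo 1, the quantity $\sqrt n\log\theta_n$ advances by exactly $p/\sqrt n$ at each move. So for fixed $n>p^2$, the law of $Y_n(t)$ on $\mathbf R^d\times(0,\infty)$ has no limit as $t\to\infty$.

## 5 Conclusion

The limit theorem of Basak and Biswas has exact pathwise order $n^{-1/4}$ under (A1), and this order is uniform in time once (A2) is added. Under (A1)–(A3) its time-uniform weak error is $O(n^{-1/2})$, which is sharp when $\nabla V(x_0)\neq0$.

Some matters are not treated. For heavy-tailed targets we obtain only the finite-horizon statement (i). Targets with a boundary, such as the exponential density, fall outside (A1). We have not tracked how the constants depend on $d$. Finally, our bounds compare the chain with the diffusion and with $\mu$, and we make no claim that the $X$-marginal of $\mu$ is $\psi$.

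## References

[1] Andrieu C., Tadić V. B. and Vihola M. (2015), *On the stability of some controlled Markov chains and its applications to stochastic approximation with Markovian dynamic*, Ann. Appl. Probab., **25**, 1–45.

[2] Basak G. K. and Biswas A., *Comparison between Standard and Adaptive MCMC via their diffusion limits*, preprint.

[3] Basak G. K. and Biswas A. (2016), *Langevin type limiting processes for adaptive MCMC*, Indian J. Pure Appl. Math., **47**, 301–328.

[4] Basak G. K. and Biswas A., *Diffusive limits for Adaptive MCMC for Normal target densities*, arXiv:1301.4030.

[5] Bou-Rabee N., Donev A. and Vanden-Eijnden E., *Metropolis integration schemes for self-adjoint diffusions*, arXiv:1309.5037.

[6] Bou-Rabee N. and Vanden-Eijnden E. (2010), *Pathwise accuracy and ergodicity of Metropolized integrators for SDEs*, Comm. Pure Appl. Math., **63**, 655–696.

[7] Crisan D., Dobson P. and Ottobre M., *Uniform in time estimates for the weak error of the Euler method for SDEs and a pathwise approach to derivative estimates for diffusion semigroups*, arXiv:1905.03524.

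[8] Gelfand S. B. and Mitter S. K. (1991), *Weak convergence of Markov chain sampling methods and annealing algorithms to diffusions*, J. Optim. Theory Appl., **68**, 483–498.

[9] Haario H., Saksman E. and Tamminen J. (2001), *An adaptive Metropolis algorithm*, Bernoulli, **7**, 223–242.

[10] Hairer M. and Mattingly J. C. (2011), *Yet another look at Harris' ergodic theorem for Markov chains*, Progress in Probability, **63**, 109–117.

[11] Hairer M., Mattingly J. C. and Scheutzow M., *Asymptotic coupling and a weak form of Harris' theorem with applications to stochastic delay equations*, arXiv:0902.4495.

[12] Roberts G. O. and Rosenthal J. S. (2007), *Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms*, J. Appl. Probab., **44**, 458–475.

[13] Roberts G. O. and Tweedie R. L. (1996), *Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms*, Biometrika, **83**, 95–110.

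[14] Schuh K. and Souttar I., *Conditions for uniform in time convergence: applications to averaging, numerical discretisations and mean-field systems*, arXiv:2412.05239.

## 6 Appendix

### 6.1 One move: proof of Lemma 1

Put $\delta=s\theta$, $H=V(x+\delta\epsilon)-V(x)$ and $r=E\rho$. Then $E[\rho\mid\epsilon]=1-e^{-H_+}$ and $|H-\delta\nabla V\cdot\epsilon|\le L\delta^2|\epsilon|^2/2$. Consequently
$$E[\rho\mid\epsilon]\le\delta G|\epsilon|+L\delta^2|\epsilon|^2,\qquad E[\rho\mid\epsilon]=\delta(\nabla V\cdot\epsilon)_++O\big(\delta^2(1+G^2)|\epsilon|^2\big).$$
Since $E(\nabla V\cdot\epsilon)_+=\kappa G$ and $E[\epsilon(\nabla V\cdot\epsilon)_+]=\nabla V/2$,
$$E[\rho\,(\epsilon,1)]=\delta(\nabla V/2,\kappa G)+O(\delta^2(1+G^2)).$$
From $\theta'=\theta e^{ps^2-s\rho}$ we get
$$\Xi=-s\theta\rho\,(\epsilon,1)+s^2\theta^2(\nabla V/2,\kappa G)+O(\theta s^2\rho+\theta s^4),$$
and $\operatorname{Var}\theta'=\theta^2e^{2ps^2}(1-e^{-s})^2r(1-r)$. Every assertion of Lemma 1 follows by substitution. ∎

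We record two further estimates. Let $g=\min(G,1/\delta)$ and $\gamma(z)=e^{-z_+}(e^{z/2}-1)$, so that $\Pi_ne^{V/2}=(1+E\gamma(H))e^{V/2}$. The function $\gamma$ is $\frac12$-Lipschitz, and $\gamma(z)+\gamma(-z)=-(1-e^{-|z|/2})^2$. Comparing $H$ with the symmetric variable $\delta\nabla V\cdot\epsilon$ gives, for some $c_0>0$,
$$E\gamma(H)\le\tfrac12E|H-\delta\nabla V\cdot\epsilon|-c_0\delta^2g^2,\qquad c_0\delta g-C\delta^2\le r\le\delta g+C\delta^2.\tag{6.1}$$

### 6.2 Bounded time intervals: proof of Lemma 2

Both scales are bounded by $\bar\theta=1+\theta e^{pT}$. By (6.1), $\exp\{V(X_n(i/n))/2-C\bar\theta^2i/n\}$ is a supermartingale. Hence
$$P\Big(\sup_{t\le T}V(X_n(t))\ge V(x)+C\bar\theta^2+z\Big)\le e^{-z/2}.$$
Together with $G^2\le2LV$ this gives the first bound.

At grid times $R$ is a sum of at most $nT$ increments $\Xi$. By Lemma 1 their conditional means contribute at most $CN^ks$ in $L^q$. By the Burkholder–Rosenthal inequality, the maximum of the martingale part contributes at most $CN^k(s^{1/2}+s^{1-1/q})$.

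Between grid times, the largest Brownian oscillation has $L^{q'}$ norm at most $C(ns^{q'})^{1/q'}\le Cs^{1/2}$, where $q'=\max(q,4)$. The drift over one step is of order $s^2$. This proves the second bound.

For the third, write $Y_n-Y-R=(I,J)$, $R=(R^x,R^\theta)$ and $a_t=(\theta_n(t)+\theta_t)G(X_n(t))$. Then $J$ is absolutely continuous and
$$J'=(p-\kappa a)(J+R^\theta)-\kappa\theta_t^2\big(G(X_n)-G(X)\big).$$
The term $-\kappa aJ$ is a damping term. With $e=|I|+|J|$ we therefore have, for $u\le t$,
$$|J_t|+\kappa\int_u^ta|J|\le|J_u|+C\int_u^t\big(\bar\theta^2e+(\bar\theta^2+a)|R|\big).\tag{6.2}$$
The martingale part of $I$ is $\int(J+R^\theta)dW$. Its drift is bounded by $a|J|+C\bar\theta^2e+C(\bar\theta^2+a)|R|$, and (6.2) controls the integral of $a|J|$. Thus
$$\sup_{[u,t]}e\le Ce_u+C\int_u^t\big(\bar\theta^2e+(\bar\theta^2+a)|R|\big)+\sup_{v\in[u,t]}\Big|\int_u^v(J+R^\theta)dW\Big|.$$

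All $L^q$ norms here are finite, because $\nabla V$ grows at most linearly. Take $t-u\le c/\bar\theta^2$ with $c$ small, and use the Burkholder–Davis–Gundy (BDG) inequality. The terms containing $\sup e$ are absorbed by the left side, and
$$\big\|\sup_{[u,t]}e\big\|_q\le C\|e_u\|_q+CN^ks^{1/2}.$$
Iterating $\lceil\bar\theta^2\tau/c\rceil$ times from $e_0=0$ finishes the proof. ∎

### 6.3 A Lyapunov function: the moment bounds of Lemma 3

Throughout this subsection $n$ is large. Let
$$\omega(x)=\sup_{0<\delta\le1}\delta^{-2}E|H-\delta\nabla V\cdot\epsilon|\le Ld/2 .$$
Then $\omega/G\to0$ at infinity. This is clear along sequences $x_j$ with $G(x_j)\to\infty$. If $G(x_j)$ stays bounded, then $G$ is bounded on balls of fixed radius around $x_j$. By (A2), $\nabla^2V\to0$ on these balls, and dominated convergence applies.

**Small proposals.** Suppose $\delta\le\delta_0$, where $\delta_0\le1$ is a small constant. We treat three functions.

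First let $F_1=e^{V/2}\theta^{-a}$ with $a=\min(1,pc_0/4)$. Use (6.1), $e^{as}-1\le2as$ and $2a\theta g\le c_0\theta^2g^2/2+ap/2$. They give
$$\frac{\Pi_nF_1}{F_1}=e^{-aps^2}\{1+E\gamma(H)+r(e^{as}-1)\}\le e^{-aps^2}\Big\{1+\frac{aps^2}2+\delta^2\Big(\frac\omega2+Cs-\frac{c_0g^2}2\Big)\Big\}.$$
For small $\delta_0$, the inner bracket is negative when $x$ is outside a fixed compact set. Therefore
$$\Pi_nF_1-F_1\le s^2(-apF_1/4+C\theta^{2-a}).\tag{6.3}$$

Next we control large $\theta$. Rejections are rare where $G$ is small, so a correction is needed there. Choose a ball outside which $G$ is bounded below. Choose a smooth, compactly supported $\varphi\ge0$ with $\Delta\varphi=-2$ on this ball. Then $\Delta\varphi/2\le-1+Cg$ everywhere. Also $E[\rho\,|\varphi(x+\delta\epsilon)-\varphi(x)|]\le C\delta^2(g+\delta)$. By Taylor's formula and (6.1),
$$\Pi_n\varphi-\varphi\le\delta^2(-1+C_1g+C\delta),\qquad E\theta'-\theta\le Cs^2\theta-\tfrac12c_0\delta^2g+C\delta^3.$$

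Put $S=1+\theta+c_0\varphi/(2C_1)$. The terms in $g$ cancel, so $\Pi_nS-S\le s^2(C\theta-c\theta^2)$ for small $\delta_0$. Moreover $|S(Y')-S|\le C\delta(1+|\epsilon|)$, $S(Y')\le CS$, and $S-\theta$ is bounded. A second Taylor expansion gives
$$\Pi_nS^m-S^m\le s^2(C-cS^{m+1}).\tag{6.4}$$

Finally, $\Pi_n\theta^{-m}=\theta^{-m}e^{-mps^2}(1+r(e^{ms}-1))$. By (6.1) and Young's inequality,
$$\Pi_n\theta^{-m}-\theta^{-m}\le s^2\big(-c\theta^{-m}+C(1+G)^m\big).\tag{6.5}$$
Here $(1+G)^m\le Ce^{V/4}=C(F_1\theta^a)^{1/2}$, which is at most $\varepsilon F_1+C_\varepsilon\theta^a$ for any $\varepsilon>0$. Adding (6.3)–(6.5), we find that $F=F_1+S^m+\theta^{-m}$ satisfies
$$\Pi_nF\le(1-\lambda s^2)F+Cs^2\qquad(\delta\le\delta_0).\tag{6.6}$$
For every $\delta$ we also have $\Pi_nF\le CF$.

**Large proposals.** Let $\bar F_n=e^{V/2}(2\delta/\delta_0)^{\sqrt n}$. A move multiplies $\delta^{\sqrt n}$ by $e^{ps-\rho}$. For $z\ge0$ we have $\gamma(z)\le\frac12(1-e^{-z})$, and $1-e^{-1}>\frac12$. Hence
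$$\frac{\Pi_n\bar F_n}{\bar F_n}=e^{ps}\Big(1+E\big[\gamma(H)-(1-e^{-1})(1-e^{-H_+})\big]\Big)\le e^{ps}\big(1-cE\min(1,|H|)\big).$$

We claim that $E\min(1,|H|)$ is bounded below for $\delta\ge\delta_1:=\delta_0/4$. For independent standard Normal vectors $\epsilon_1,\epsilon_2$ put
$$\chi(z)=E\min\big(1,|V(z+\delta_1\epsilon_1)-V(z+\delta_1\epsilon_2)|\big).$$
This function is continuous and positive. It is bounded below at infinity, because $\omega/G\to0$ and $\liminf G>0$. Let $Z\sim N(x,(\delta^2-\delta_1^2)I_d)$ be independent of $\epsilon_1,\epsilon_2$. Each $Z+\delta_1\epsilon_i$ has the law of the proposal, so the triangle inequality gives $2E\min(1,|H|)\ge E\chi(Z)\ge\inf\chi>0$.

Thus $\Pi_n\bar F_n\le(1-c)\bar F_n$ for $\delta\ge\delta_1$. Two comparisons join the regimes.

- For $\delta<\delta_1$ we have $\Pi_n\bar F_n\le e^p2^{-\sqrt n}\sqrt n\,F_1$, which is $o(s^2)F$.
- For $\delta>\delta_0$ we have $F\le Ce^{V/2}n^{m/2}\delta^m$, which is $o(1)\bar F_n$ uniformly.

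With (6.6) and a smaller $\lambda$, it follows that on the whole state space
$$\Pi_n(F+\bar F_n)\le(1-\lambda s^2)(F+\bar F_n)+Cs^2 .$$

**Moments.** Iterate this inequality up to time $t$, and then use the maximal inequality for non-negative supermartingales. This gives
$$P\Big(\sup_{[t,t+T]}F(Y_n)>z\Big)\le C(F+\bar F_n)(y)/z,$$
so $E\sup_{[t,t+T]}F(Y_n)^{1/2}\le C(F+\bar F_n)(y)^{1/2}$.

For fixed $y$ we have $\bar F_n(y)\to0$. Lemma 2 and Fatou's lemma therefore yield
$$E\sup_{[t,t+T]}F(Y)^{1/2}\le CF(y)^{1/2},\qquad P_tF\le e^{-\lambda t}F+C.\tag{6.7}$$
The moment bounds follow, since $cF^{1/m}\le\Gamma\le CF^{4/m}$.

### 6.4 Ergodicity: end of the proof of Lemma 3

Let $K$ be compact. We show that for every large $\tau$ there is $c_K>0$ such that
$$\|P_\tau(y,\cdot)-P_\tau(y',\cdot)\|_{TV}\le1-c_K\qquad(y,y'\in K).$$
Here mutually singular laws are at distance 1.

Put $Z=\eta X$. Then $Z$ is $W$ plus a drift that is a locally bounded function of $(Z,\eta)$, and $\eta'=\kappa G(Z/\eta)-p\eta$. This ODE can be solved for any continuous path $Z$. Its solution satisfies $\eta_t\ge\eta_0e^{-pt}$ and is locally Lipschitz in $(\eta_0,Z)$ for the uniform norm.

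Choose points $x^0,x^1$ with $G(x^0)=0<G(x^1)$, and put $\iota=\kappa G(x^1)/p$. Fix $y\in K$. For $i=0,1$, take a smooth path from $x$ to the origin that stays at $x^i$ outside two short time intervals. Solve (2.2) along it. If $\tau$ is large, depending only on $K$, the terminal values satisfy $\eta^0_\tau<\iota/4$ and $\eta^1_\tau>3\iota/4$. The corresponding $Z$-paths $z^0,z^1$ are $C^1$, start at $x/\theta$ and end at 0. Let $\ell=z^1-z^0$.

Suppose first that $Z$ is a Brownian motion. Orthogonal projection in the Cameron–Martin space gives
$$Z_t=(1-t/\tau)Z_0+(t/\tau)Z_\tau+\alpha\ell_t+Z^\circ_t,$$
where $Z_\tau$, the real variable $\alpha$ and the process $Z^\circ$ are independent and Gaussian. Let $(0,\alpha_0,z^\circ)$ be the corresponding components of $z^0$. Then $z^\circ$ lies in the support of $Z^\circ$.

Let the starting point be close to $y$, and condition on $Z_\tau$ close to 0 and $Z^\circ$ close to $z^\circ$. The map $\alpha\mapsto\eta_\tau$ is uniformly Lipschitz on $[\alpha_0,\alpha_0+1]$. By the intermediate value theorem its range contains $[\iota/3,2\iota/3]$. It therefore sends Lebesgue measure to a measure that dominates a fixed multiple of Lebesgue measure on that interval.

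Cover $K$ by finitely many such neighbourhoods. We obtain a constant $A$ and a probability measure $\nu$ such that, from every point of $K$ and for every Borel set $\mathcal B$, the event
$$\{(Z_\tau,\eta_\tau)\in\mathcal B,\ \sup_{[0,\tau]}|Z|\le A\}$$
has Wiener probability at least $c\nu(\mathcal B)$.

The true drift of $Z$ is bounded as long as $\sup|Z|\le A+1$. By Girsanov's theorem and the Cauchy–Schwarz inequality, the true probability of this event is at least $c\nu(\mathcal B)^2$. Apply this to $\mathcal B$ from $y$ and to $\mathcal B^c$ from $y'$. Since $\nu(\mathcal B)^2+\nu(\mathcal B^c)^2\ge1/2$, the total variation bound follows.

We finish with the argument of [10]. By (6.7), $U=F^{1/m}$ satisfies $P_\tau U\le U/2+C_0$ for all large $\tau$, with $C_0$ independent of $\tau$. Take $K=\{U\le8C_0\}$ and $\beta=c_K/(4C_0)$. Give distinct points $y,y'$ the distance $1+\beta\Sigma$, where $\Sigma=U(y)+U(y')$.

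Under a maximal coupling, the expected distance at time $\tau$ is at most $1+\frac34\beta\Sigma$ if $\Sigma\ge8C_0$. Otherwise it is at most $1-c_K/2+\frac12\beta\Sigma$. So $P_\tau$ is a strict contraction in a weighted total variation norm. This gives the unique invariant law and the stated convergence. Finally, $\mu(F)<\infty$ by (6.7). ∎

### 6.5 First differences: proof of Lemma 4(a)

We may assume that $\Phi$ vanishes at the zero path. Then $\|\Phi(Y_{t+\cdot})\|_2\le C\Gamma(y)^k$. Since $w_t=P_tw_0$, Lemma 3 and the Cauchy–Schwarz inequality give
$$|w_t(y)-\mu(w_0)|\le Ce^{-\lambda t}\Gamma(y)^k.\tag{6.8}$$

**A linear estimate.** Put $K_0=2(d+64)/p$ and $\Lambda_u=p+4K_0L^2\theta_u^4/p$. Suppose that, up to a bounded stopping time $\sigma$, an adapted process $\zeta=(D,J)\in\mathbf R^d\times\mathbf R$ satisfies
$$dD=J\,dW-\Lambda D\,du,\qquad dJ=(-pJ+\beta+A)\,du,\qquad|\beta|\le2L\theta^2|D|.\tag{6.9}$$
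Then for even $q\le64$,
$$\Big\|\sup_{u\le\sigma}e^{pu/4}|\zeta_u|\Big\|_q\le C|\zeta_0|+C\Big\|\int_0^\sigma e^{pu/4}|A_u|\,du\Big\|_q.\tag{6.10}$$

To see this, let $Q=|D|^2+K_0J^2$. We have $2K_0|J\beta|\le pK_0J^2/2+8K_0L^2\theta^4|D|^2/p$. So the drift of $Q$ is at most
$$-2p|D|^2+(d-3pK_0/2)J^2+2K_0|JA|,$$
and its quadratic variation grows at rate at most $4J^2Q$.

Let $Z=e^{pu/4}Q^{1/2}$. By Itô's formula, $Z^q$ has drift at most $-\frac{qp}4Z^q+CZ^{q-1}e^{pu/4}|A|$, and its quadratic variation grows at rate at most $CZ^{2q}$. After localisation, taking expectations bounds $E\int Z^q\,du$ by a multiple of
$$Z_0^q+E\Big[\sup Z^{q-1}\int e^{pu/4}|A|\,du\Big].$$
The BDG inequality then bounds $E\sup Z^q$ by a multiple of the same quantity. Young's inequality gives (6.10).

**The coupling.** Let $t'=t+T$ and let $h$ be small. Let $\tilde Y$ start from $y+h$ and solve (2.1) with $dW$ replaced by $dW+v\,du$. Set
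$$\zeta=(D,J)=\eta\tilde\eta\,(\tilde Y-Y),\qquad\text{so that }J=\eta-\tilde\eta,$$
and choose the feedback
$$v=\tilde\eta\big(b^x(Y)-b^x(\tilde Y)\big)-\theta\big(\Lambda+\kappa\theta G(X)+\kappa\tilde\theta G(\tilde X)-2p\big)D.\tag{6.11}$$
We use it until the first time $\sigma$ at which $|J|=\eta/2$, or $|\tilde X-X|=1$, or $\int_0^u|v|^2=1$, or $u=t'$. Afterwards $v=0$.

Before $\sigma$ we have $\tilde\theta\le2\theta$. Itô's formula and (2.2) give (6.9) with $A=0$ and $\beta=\kappa(G(X)-G(\tilde X))$. Also $|v|+|\tilde Y-Y|\le C\Gamma(Y)^k|\zeta|$. By (6.10), Lemma 3 and Hölder's inequality,
$$\Big\|\sup_{u\in[i,i+1],\,u\le\sigma}\big(|\zeta|+|v|+|\tilde Y-Y|\big)\Big\|_{48}\le C\Gamma(y)^ke^{-pi/4}|h|.\tag{6.12}$$
In particular, $P(\sigma<t')=O(|h|^{48})$ for fixed $y$ and $t$.

Let $M_u=\exp(-\int_0^uv\cdot dW-\frac12\int_0^u|v|^2)$. All its moments are bounded, because $\int|v|^2\le1$. By Girsanov's theorem,
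$$w_t(y+h)-w_t(y)=E\big[M_{t'}\big(\Phi(\tilde Y_{t+\cdot})-\Phi(Y_{t+\cdot})\big)\big]+E\big[(M_{t'}-1)\Phi(Y_{t+\cdot})\big].\tag{6.13}$$

In the first term, the event $\{\sigma<t'\}$ contributes $o(|h|^2)$ by Hölder's inequality. Here we use that $E[M_{t'}\Phi(\tilde Y_{t+\cdot})^2]$ is a moment of the uncontrolled diffusion. By (6.12), the rest of the first term is at most $C\Gamma(y)^ke^{-pt/4}|h|$.

For the second term, let $\mathcal N$ be any martingale with $\mathcal N_0=0$ and $\|\mathcal N_{t'}-\mathcal N_u\|_2\le\varepsilon e^{-pu/4}$ for $u\le t'$. The Markov property gives
$$E[\mathcal N_{t'}\Phi(Y_{t+\cdot})]=E[(\mathcal N_{t'}-\mathcal N_{t/2})\Phi(Y_{t+\cdot})]+E\big[\mathcal N_{t/2}\big(w_{t/2}(Y_{t/2})-\mu(w_0)\big)\big].$$
By (6.8), therefore,
$$|E[\mathcal N_{t'}\Phi(Y_{t+\cdot})]|\le C\varepsilon e^{-\lambda t}\Gamma(y)^k.\tag{6.14}$$
By (6.12), this applies to $M-1=-\int Mv\cdot dW$ with $\varepsilon=C\Gamma(y)^k|h|$.

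We have shown that at every $y$,
$$\limsup_{h\to0}\frac{|w_t(y+h)-w_t(y)|}{|h|}\le Ce^{-\lambda t}\Gamma(y)^k.$$
If $|x-x'|\le1$, then (A1) gives $\Gamma\le C(\Gamma(y)+\Gamma(y'))$ on the segment from $y$ to $y'$, and (a) follows. If $|x-x'|>1$, it follows from (6.8). ∎

### 6.6 Second differences: proof of Lemma 4(b)

**The singularity of $G$.** Let $L'$ be the Lipschitz constant of $\nabla^2V$. Since $G=\sup_{|z|\le1}z\cdot\nabla V$, the function $G+L'|x|^2/2$ is convex. Put $\dot G=\nabla^2V\,\nabla V/G$, with $\dot G=0$ where $G=0$. Then $|\dot G|\le L$, and
$$\mathcal R(x,z)=G(x+z)-G(x)-\dot G(x)\cdot z+L'|z|^2/2$$
is non-negative and convex in $z$. It need not be $O(|z|^2)$ uniformly in $x$, but it is so after integration in time. Precisely, for any measurable process $z_u$ with $z^*=\sup_{[i,i+1]}|z_u|$,
$$\Big\|\int_i^{i+1}\mathcal R(X_u,z_u)\,du\Big\|_8\le C\Gamma(y)^k\|z^*\|_{48}^2.\tag{6.15}$$

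To prove this, let $G_a(x)=EG(x+\sqrt a\,\epsilon)$ for $a>0$. This function is smooth and $L$-Lipschitz, and $\Delta G_a+dL'\ge0$. A convex function is at most its average over a ball centred at the given point. Hence, for every $r>0$,
$$\sup_{|z|\le r}\mathcal R(x,z)\le CE\mathcal R(x,r\epsilon)=\frac C2\int_0^{r^2}(\Delta G_a(x)+dL')\,da.$$
Itô's formula gives
$$\frac12\int_i^{i+1}\theta_u^2\Delta G_a(X_u)\,du=G_a(X_{i+1})-G_a(X_i)-\int_i^{i+1}\nabla G_a(X_u)\cdot dX_u.$$
The right side has $L^{32}$ norm at most $C\Gamma(y)^k$, uniformly in $a$. Because $\Delta G_a+dL'\ge0$, the factor $\theta_u^2$ can be removed at the price of $\sup_{[i,i+1]}\Gamma(Y)^2$. So
$$\mathcal I(r)=\int_i^{i+1}\sup_{|z|\le r}\mathcal R(X_u,z)\,du\qquad\text{satisfies}\qquad\|\mathcal I(r)\|_{16}\le C\Gamma(y)^kr^2.$$
With $r=\|z^*\|_{48}$, the left side of (6.15) is at most
$$\|\mathcal I(r)\|_8+\sum_{j\ge1}\|\mathcal I(2^jr)\|_{16}\,P(z^*>2^{j-1}r)^{1/16}\le C\Gamma(y)^kr^2\sum_{j\ge0}4^j8^{-j}.$$
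This proves (6.15).

**Two couplings at once.** Apply the construction of Section 6.5 with $T=0$ and $\Phi=f$, from both starting points $y\pm h$. Stop both controls at the earlier of the two stopping times, again called $\sigma$. We obtain $Y^\pm,\zeta^\pm,v^\pm,M^\pm$, and (6.12) holds for each sign.

Before $\sigma$, formula (6.11) and (A3) give
$$Y^\pm-Y=\theta^2\zeta^\pm+O(\Gamma(Y)^k|\zeta^\pm|^2),\qquad v^\pm=\mathcal V(Y)\zeta^\pm+O(\Gamma(Y)^k|\zeta^\pm|^2).\tag{6.16}$$
The matrix $\mathcal V(Y)$ is the same for both signs and is bounded by $C\Gamma(Y)^k$. Only the Lipschitz property of $G$ is needed here, because $G(\tilde X)$ is multiplied by $D$ in (6.11).

Let $\bar\zeta=(\bar D,\bar J)=\zeta^++\zeta^-$. Then $|\bar\zeta_0|\le C\Gamma(y)^k|h|^2$. Since $\Lambda$ depends only on $Y$, the process $\bar\zeta$ satisfies (6.9) with $\beta=-\kappa\theta^2\dot G(X)\cdot\bar D$ and
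$$|A|\le\sum_\pm\big(C\Gamma(Y)^k|\zeta^\pm|^2+\mathcal R(X,X^\pm-X)\big).$$
By (6.12) and (6.15), the integral of $|A|$ over $[i,i+1]\cap[0,\sigma]$ has $L^8$ norm at most $C\Gamma(y)^ke^{-pi/2}|h|^2$. Now (6.10) and (6.16) give
$$\Big\|\sup_{u\in[i,i+1],\,u\le\sigma}\big(|Y^++Y^--2Y|+|v^++v^-|\big)\Big\|_4\le C\Gamma(y)^ke^{-pi/4}|h|^2.\tag{6.17}$$

Add the two identities (6.13). Up to $o(|h|^2)$, the difference $w_t(y+h)+w_t(y-h)-2w_t(y)$ is the sum of the following three terms.

1. The term $E[f(Y_t^+)+f(Y_t^-)-2f(Y_t);\ \sigma=t]$. Its integrand is bounded by $|Y_t^++Y_t^--2Y_t|+\sum_\pm|Y_t^\pm-Y_t|^2$, so (6.12) and (6.17) apply.

2. The term $\sum_\pm E[(M_t^\pm-1)(f(Y_t^\pm)-f(Y_t));\ \sigma=t]$. Here we use (6.12) and the BDG bound $\|\sup|M^\pm-1|\|_{16}\le C\Gamma(y)^k|h|$.

3. The term $E[\mathcal N_tf(Y_t)]$, where
$$\mathcal N=M^++M^--2=-\int\Big(v^++v^-+\sum_\pm(M^\pm-1)v^\pm\Big)\cdot dW.$$
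By (6.12) and (6.17), the bound (6.14) applies with $\varepsilon=C\Gamma(y)^k|h|^2$.

Each term is at most $Ce^{-\lambda t}\Gamma(y)^k|h|^2$ in absolute value. Therefore, at every $y$,
$$\limsup_{h\to0}\frac{|w_t(y+h)+w_t(y-h)-2w_t(y)|}{|h|^2}\le Ce^{-\lambda t}\Gamma(y)^k.$$

By Schwarz's classical criterion, a continuous function on an interval is convex if its upper symmetric second derivative is everywhere non-negative. Applying this along lines shows that $w_t$ is locally both semiconvex and semiconcave. Hence $w_t$ is $C^1$, and $\nabla w_t$ has local Lipschitz constant at most $Ce^{-\lambda t}\Gamma^k$.

For $|x-x'|\le1$, both inequalities in (b) follow by integrating along the segment from $y$ to $y'$. For $|x-x'|>1$ they follow from (a). ∎
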